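# On the Limits of Improving on Gaussian Noise in Secure Aggregation with an Unknown Number of Honest Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets the clients in federated learning pool their noise. With Gaussian noise, both privacy parameters shrink as $1/\sqrt N$, whichever $N$ clients turn out to be honest. We determine the least variance with which any independent additive noise can have this property. Suppose that $N_0$ honest clients must give $(\varepsilon,\delta)$-differential privacy in dimension $d$, with $\varepsilon\le1$, and that the guarantee must keep improving up to $RN_0$ clients. Write $\Lambda=\log(\varepsilon/\delta)$ and $L=\log(1+\log R)$. As $\min\{\Lambda,d+L\}\to\infty$, the optimal variance per client and coordinate is $(1+o(1))K/(N_0\varepsilon^2)$, where
$$K=q-d\,e^{(q-d-2\Lambda)/d},\qquad q=\min\{\rho^2,\ d+2\Lambda\},$$
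and $\rho^2\ge d$ solves $\rho^2-d-d\log(\rho^2/d)=2L$. The constant $K$ equals the Gaussian value $2\Lambda$ exactly when $L\ge\Lambda-\frac d2\log(1+2\Lambda/d)$. An explicit infinitely divisible noise attains the optimum on both sides of this threshold. For smooth convex losses, we also show that taking $S=o(N_0)$ local steps multiplies the optimal variance by $(1+o(1))S^2$.

## 1 Introduction

In federated learning (FL) with distributed differential privacy (DP), every client adds a little noise to its update, and a secure aggregation protocol (SecAgg) reveals only the sum. Each sample is then protected by the noise of all the honest clients together.

Heikkilä (2025) formalises this benefit through *sum-dominating mechanisms*. For infinitely divisible noise, Theorem 4.7 of that paper gives a per-client noise level of order $1/\sqrt N$. The paper also stresses that clients can benefit without calibrating their noise to $N$: its Table 1 fixes the local noise and reports guarantees that improve as parties are added. This matters whenever dropouts or collusion leave the number of honest clients unknown.

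The framework admits many noise distributions, and we ask how much can be gained by choosing the best one. If the number of honest clients is known, non-Gaussian noise can be better than Gaussian noise. If it can be arbitrarily large, the central limit theorem suggests that any advantage must disappear. In this paper we find the exact asymptotic trade-off between these two situations.

**Our Contribution**

- We prove a lower bound on the variance of all independent additive noises, jointly in the dimension, the privacy parameters and the range of client counts (Theorem 4.8). Different clients may use different distributions, and we assume no symmetry or divisibility.
- We construct a matching infinitely divisible noise (Theorem 4.6). Its shape does not depend on $\varepsilon$, $\delta$ or $R$. The two theorems locate the threshold at which Gaussian noise becomes optimal.
- We transfer both bounds to FL with multiple local steps (Theorem 4.9).

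## 2 Related Work

Distributed noise generation goes back to Dwork et al. (2006). Common choices in FL are the Gaussian mechanism and its discrete relatives (Kairouz et al., 2021; Agarwal et al., 2021). In our notation, Gaussian noise has the constant $2\Lambda$ for every $R$, and it gives no guarantee when $\delta=0$.

Another line of work optimises infinitely divisible noise for a known number of clients, in one dimension and for large $\varepsilon$ (Pagh & Stausholm, 2022; Harrison & Manurangsi, 2025). Such noise need not benefit from additional clients. Harrison & Manurangsi (2025, Theorem 13) show that the pure DP guarantee of the generalised discrete Laplace mechanism stops improving once its shape parameter reaches one. Stable noise gives pure DP and is closed under summation (Zawacki & Abed, 2025), but has infinite variance.

With a trusted curator, which corresponds to $R=1$, the $\ell_2$ version of the $K$-norm mechanism (Hardt & Talwar, 2010) has the constant $d+1$ under pure DP. Joseph et al. (2025) analyse it under approximate DP, and find that its error is below the Gaussian one and approaches it as $d$ grows. Our formula agrees with these observations. We are not aware of published work that determines the optimal noise jointly in $d$, $\delta$ and $R$.

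Several of our tools are classical. Dong et al. (2021) relate privacy to accuracy through the Cramér–Rao inequality, and we use the integration by parts behind that inequality, localised to a rare event. Our Gaussian comparison uses the replacement method of Lindeberg (1922); see Zaitsev (1987) for related approximations with exponentially small errors. The construction uses the principle that a heavy-tailed sum becomes large through a single jump (Nagaev, 1979).

Noble et al. (2022) and Heikkilä (2025) account for multiple local steps by pooling the noise at every step. Malekzadeh et al. (2021) questioned an earlier argument of this kind. We do not use this accounting, and we explain in Section 4.4 why it cannot hold in general.

## 3 Background

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max(a,0)$, $G$ for a standard Gaussian vector in $\mathbb R^d$ and $\omega$ for a uniform unit vector. Logarithms are natural.

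### 3.1 Differential Privacy

The hockey-stick divergence between two random vectors is
$$H_\alpha(X\|Y)=\sup_A\big(\mathbb P(X\in A)-\alpha\,\mathbb P(Y\in A)\big).$$
An algorithm is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}$ is at most $\delta$ between its outputs on any two data sets that differ by adding or removing a sample. We scale the clipping constant to one.

**Definition 3.1.** A random vector $Z$ is *$(\varepsilon,\delta)$-private* if $H_{e^\varepsilon}(Z+v\|Z)\le\delta$ whenever $\|v\|\le1$.

Equivalently, adding $Z$ makes every query of $\ell_2$-sensitivity one $(\varepsilon,\delta)$-DP.

### 3.2 Trust Model

We assume an ideal aggregator and $M$ clients. A set $I$ of at least $N_0$ clients participates honestly. The others may drop out or reveal their noise to the server, so only $\sum_{i\in I}\xi_i$ protects the data, where $\xi_i$ is the noise of client $i$. The set $I$ does not depend on the noise values and is unknown when the noise distributions are chosen.

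### 3.3 The Problem with an Unknown Number of Clients

**Assumption 3.2.** We have $0\le\delta<\varepsilon\le1$ and $1\le N_0\le M$. The noises $\xi_1,\dots,\xi_M\in\mathbb R^d$ are independent of each other and of the data, and
$$\frac1M\sum_{i=1}^M\mathbb E\|\xi_i-\mathbb E\xi_i\|^2\le d\sigma^2 .$$

**Definition 3.3.** Let $\varepsilon_N=\varepsilon\sqrt{N_0/N}$ and $\delta_N=\delta\sqrt{N_0/N}$. The noises are *amplifying* if $\sum_{i\in I}\xi_i$ is $(\varepsilon_N,\delta_N)$-private for every set $I$ of size $N\ge N_0$. Their *cost* is $\kappa^2=N_0\sigma^2\varepsilon^2$.

Thus $\sigma=\kappa/(\varepsilon\sqrt{N_0})$, and $\kappa$ is the constant in the square-root scaling. Scaling both parameters is the behaviour of Gaussian noise (Example 4.3). Throughout, we write
$$R=M/N_0,\qquad L=\log(1+\log R),\qquad \Lambda=\log(\varepsilon/\delta)\in(0,\infty].$$
Expressions at $\Lambda=\infty$ are understood as limits.

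## 4 The Optimal Cost of Amplifying Noise

### 4.1 Preliminary Results

The large deviations of $\|G\|$ are described by
$$h(r)=\frac{r^2-d}{2}-d\log\frac r{\sqrt d}.$$
Let $\rho(L)\ge\sqrt d$ solve $h(\rho)=L$, and define
$$F(r,\Lambda)=r^2\left(1-e^{-2(\Lambda-h(r))/d}\right)=r^2-d\,e^{(r^2-d-2\Lambda)/d},$$
$$K=K(L,\Lambda)=\max_{\sqrt d\le r\le\rho(L)}F(r,\Lambda).$$
As a function of $q=r^2$, $F$ increases up to $q=d+2\Lambda$, where it equals $2\Lambda$, and then decreases. This gives the formula in the abstract. For finite $\Lambda$ it also gives
$$K=2\Lambda\iff L\ge\Lambda-\tfrac d2\log(1+2\Lambda/d).\tag{1}$$

**Lemma 4.1.** Let $a\ge0$ and $L'\ge L$.

(a) For $r\ge\sqrt d$ we have $h(r+a)\ge h(r)+a^2/2$. Moreover, $\rho(L+a)\le\rho(L)+\sqrt{2a}$ and $d+2L\le\rho(L)^2\le3(d+L)$.

(b) $\max\left\{2\min(L,\Lambda),\ \frac{2\Lambda d}{d+2\Lambda}\right\}\le K\le\min\{2\Lambda,\rho(L)^2\}$.

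(c) $K(L',\Lambda+a)\le\big(\rho(L')/\rho(L)\big)^2\,\big(K(L,\Lambda)+2a\big)$.

*Proof.* Part (a) follows from $h(\sqrt d)=h'(\sqrt d)=0$, from $h''\ge1$, and from $h(r)\le(r^2-d)/2$ for $r\ge\sqrt d$.

For (b), the maximising $q$ is at most $d+2\Lambda$, so $K\ge q-d\ge2\min(L,\Lambda)$. Also $K\ge d(1-e^{-2\Lambda/d})$, and $1-e^{-x}\ge x/(1+x)$. The upper bounds are immediate.

For (c), the ratio $F(r,\Lambda)/r^2$ decreases for $r\ge\sqrt d$, which gives the first factor. It remains to show $K(L,\Lambda+a)\le K(L,\Lambda)+2a$. If $\rho(L)^2\ge d+2\Lambda$, then $K(L,\Lambda)=2\Lambda$ and (b) applies. Otherwise $\partial F/\partial\Lambda\le2$ on $[\Lambda,\Lambda+a]$ for all $r\le\rho(L)$. ∎

In particular, $K$ is within absolute constant factors of $\min\{\Lambda,d+L\}$.

Both main proofs work with the *score* $s=\nabla\log p$ of a density $p$. The next lemma passes between privacy and the score in both directions.

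**Lemma 4.2.** Let $W=X+\lambda G$, where $\lambda>0$ and $X$ is independent of $G$. Let $s$ be the score of $W$. For every unit vector $v$ and all $k,w>0$,
$$w\,\mathbb E\Big[\langle v,s(W)\rangle-k-\frac w{2\lambda^2}\Big]_+\le H_{e^{kw}}(W-wv\|W)\le\frac{e^{kw}-1}k\,\mathbb E\big[\langle v,s(W)\rangle-k\big]_+ .$$

*Proof.* The density $p$ of $W$ is smooth and positive, and the middle term equals $\int[p(x+wv)-e^{kw}p(x)]_+\,dx$.

The function $\log p(x)+\|x\|^2/(2\lambda^2)$ is the logarithm of a Laplace transform, so it is convex. Hence
$$p(x+wv)\ge p(x)\exp\big(w\langle v,s(x)\rangle-w^2/(2\lambda^2)\big).$$
The first inequality follows, since $[e^a-e^b]_+\ge[a-b]_+$ for $b\ge0$. For the second, write
$$p(x+wv)-e^{kw}p(x)=\int_0^we^{k(w-z)}\big(\langle v,s(x+zv)\rangle-k\big)\,p(x+zv)\,dz,$$
take positive parts, and integrate over $x$. ∎

***Example 4.3*** (Gaussian noise). For $\xi_i\sim\mathcal N(0,\sigma^2I_d)$, divide the sum of $N$ noises by $\sigma\sqrt N$. This gives $W=G$ and $s(x)=-x$, and a unit shift becomes one of length $w=\varepsilon_N/\kappa$. Lemma 4.2 with $k=\kappa$ shows that the least amplifying cost is $(1+o(1))\,2\Lambda$ as $\Lambda\to\infty$, for every $R$. See Balle & Wang (2018) for the exact privacy curve.

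The form of $K$ has a simple explanation, which the proofs make precise. Given a score of norm $r$, its component in a random direction exceeds $\kappa$ with probability about $(1-\kappa^2/r^2)^{d/2}$. A Gaussian score has norm $r$ with probability about $e^{-h(r)}$. The product is at most $e^{-\Lambda}$ exactly when $\kappa^2\ge F(r,\Lambda)$.

Large jumps can remove the large scores. However, their variance has to be shared between about $e^L$ scales of $N$. At some scale they have probability only about $e^{-L}$, and the sum stays Gaussian out to radius $\rho(L)$.

### 4.2 An Optimal Noise Distribution

Let $g(u)=1/\big((u+e)\log^2(u+e)\big)$ for $u\ge0$. This is a decreasing probability density with $g(0)=1/e$ and $-g'/g\le3/2$.

**Definition 4.4.** Let $0<\eta\le1/(2\sqrt d)$. For $t>0$, draw a Poisson process $\{u_j\}$ on $[0,\infty)$ with intensity $te^{-u}g(u)\,du$, and set $T_t=t+\eta\sum_je^{u_j}$. Each client independently draws $T_{1/N_0}$ and $G$, and adds
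$$\xi=\sigma\sqrt{\frac{N_0\,T_{1/N_0}}{1+\eta}}\;G .$$

This is Gaussian noise with a secret random variance. Since $\mathbb ET_t=(1+\eta)t$, its covariance is $\sigma^2I_d$. Independent copies of $T_t$ and $T_{t'}$ sum to a copy of $T_{t+t'}$, so the noise is infinitely divisible. With $t=N/N_0$, the sum of $N$ noises is distributed as
$$\sigma\sqrt{\frac N{1+\eta}}\;Y,\qquad Y=\sqrt V\,G,\qquad V=T_t/t\ge1 .\tag{2}$$

**Lemma 4.5.** For $t\ge1$ and $r\ge\sqrt{d+16}$, the score of $Y$ satisfies
$$\sup_x\|s(x)\|\le r+\frac{8\,r^8\,e^{-h(r)}}{d^{7/2}\,\eta^2\,g(\log(t/\eta))}.$$

*Proof.* Let $y=\|x\|>0$ and $g_t=g(\log(t/\eta))$. As a function of $V$, the conditional density of $Y$ at $x$ is proportional to $e^{-h(y/\sqrt V)}$. Therefore
$$\|s(x)\|=\frac{\mathbb E\big[(y/V)\,e^{-h(y/\sqrt V)}\big]}{D},\qquad D=\mathbb E\,e^{-h(y/\sqrt V)}.\tag{3}$$
This is at most $y$, so we may assume $y\ge r$.

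We first bound $D$ from below. The variable $V-1$ has mean $\eta$ and is the sum of the points of a Poisson process on $[\eta/t,\infty)$ with intensity $\eta z^{-2}g(\log(tz/\eta))\,dz$. Let $v_*=y^2/d\ge1$ and
$$A=[v_*-1+\eta,\ v_*-1+2\eta]\subset[\eta,v_*].$$
The total intensity of $A$ lies between $\eta^2v_*^{-7/2}g_t$ and $1/e$.

Consider the event that $A$ contains exactly one point and the points outside $A$ sum to at most $2\eta$. By independence and Markov's inequality, it has probability at least $\frac12e^{-1/e}\eta^2v_*^{-7/2}g_t$. On this event $V=v_*(1+z)$ with $0\le z\le4\eta$, so
$$h(y/\sqrt V)=\frac d2\Big(\log(1+z)-\frac z{1+z}\Big)\le\frac{dz^2}4\le1 .$$
Hence $D\ge\eta^2g_t\,d^{7/2}/(8y^7)$.

The event $V\ge y/r$ contributes at most $r$ to (3). On its complement $y/\sqrt V\ge\sqrt{ry}\ge\sqrt d$, so the complement contributes at most
$$\frac{y\,e^{-h(\sqrt{ry})}}D\le\frac{8\,y^8e^{-h(\sqrt{ry})}}{d^{7/2}\eta^2g_t}.$$
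The logarithmic derivative of the right side in $y$ is $(d+16)/(2y)-r/2\le0$. It is therefore largest at $y=r$. ∎

**Theorem 4.6.** For every $\zeta\in(0,1)$ there is $K_0$, depending only on $\zeta$, with the following property. If $K\ge K_0$, then the noise of Definition 4.4 with $\eta=\zeta/(4\sqrt d)$ and cost $\kappa^2=(1+\zeta)K$ is amplifying.

*Proof.* Fix $N_0\le N\le M$, and let $k=\kappa/\sqrt{1+\eta}$, so that $k^2\ge(1+\zeta/2)K$. We may assume $k>3$. By (2), shifts of the sum of length at most one are shifts of $Y$ of length at most $\varepsilon_N/k$.

Since $V\ge1$, Lemma 4.2 applies to $Y$. As $e^x-1\le2x$ on $[0,1]$, it suffices to show that for every unit vector $v$,
$$\mathbb E[\langle v,s(Y)\rangle-k]_+\le\tfrac12e^{-\Lambda}.\tag{4}$$

We have $s(Y)=-\mathbb E[G/\sqrt V\mid Y]$. Jensen's inequality and $V\ge1$ bound the left side of (4) by $\mathbb E[G_1-k]_+\le\frac12e^{-k^2/2}$. If $K\ge(1-\zeta/4)\,2\Lambda$, then $k^2\ge2\Lambda$ and (4) follows.

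Otherwise $L<\Lambda$ by (1), and Lemma 4.1(b) gives $K\ge2L$. It also gives $d/(d+2\Lambda)<1-\zeta/4$, and hence $K\ge\zeta d/4$. With $m=d+L$, we thus have $K=\Theta(m)$. Implicit constants in this proof depend only on $\zeta$.

Since $t\le R$, we have $\log\big(1/g(\log(t/\eta))\big)\le L+O(\log m)$. Apply Lemma 4.5 with $r=\rho(L)+c\sqrt{\log m}$ and a large constant $c$. By Lemma 4.1(a), the second term in that bound is at most one. Therefore
$$\|s\|\le\bar r:=\rho(L)+c\sqrt{\log m}+1 .$$
Set $\Lambda'=\Lambda+\log(4\bar r^3)$ and $k_1=k-3$. Lemma 4.1(c) gives $K(h(\bar r),\Lambda')\le(1+o(1))K$ as $K\to\infty$. For large $K_0$ we get
$$k_1^2\ge F(r,\Lambda')\quad\text{for all }\sqrt d\le r\le\bar r.\tag{5}$$

For $r\ge\sqrt d$, Markov's and Jensen's inequalities, Lemma A.1(a) and Lemma 4.1(a) give
$$\mathbb P(\|s(Y)\|>r+1)\le\mathbb E[\|G\|-r]_+\le\int_0^\infty e^{-h(r)-z^2/2}\,dz\le2e^{-h(r)}.$$
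Let $r_i=\sqrt d+i$, $E_0=\{\|s(Y)\|\le r_0+2\}$, and $E_i=\{r_i+1<\|s(Y)\|\le r_i+2\}$ for $i\ge1$. Then $\mathbb P(E_i)\le2e^{-h(r_i)}$. Only events with $r_i\le\bar r$ can occur, and there are at most $\bar r$ of them.

The direction of $s(Y)$ is uniform and independent of its norm. Given $E_i$, the event $\langle v,s(Y)\rangle>k$ therefore has probability at most $\mathbb P(r_i\omega_1>k_1+1)$. This is zero unless $r_i>k_1+1$. In that case $1-k_1^2/r_i^2\ge1/\bar r$, and Lemma A.1(b) and (5) bound the probability by
$$\sqrt{\bar r}\,(1-k_1^2/r_i^2)^{d/2}\le\sqrt{\bar r}\;e^{h(r_i)-\Lambda'}.$$
Summing over $i$ and using $\|s\|\le\bar r$, the left side of (4) is at most $2\bar r^3e^{-\Lambda'}=\frac12e^{-\Lambda}$. ∎

### 4.3 A Matching Lower Bound

The next lemma turns any vector field with large average divergence into a lower bound on the cost.

**Lemma 4.7.** Suppose that the noises are amplifying with $\kappa\ge1$, and let $k=\kappa+1$. For a set $I$ of size $N\ge N_0$ and any $x_0\in\mathbb R^d$, let
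$$W=\frac1{\sigma\sqrt N}\sum_{i\in I}\xi_i-x_0+\frac G{\sqrt\kappa}.$$
Let $u:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $\|u\|\le1$. Suppose that $\mathbb E\|u(W)\|\le\beta$ and $\mathbb E\operatorname{div}u(W)\ge a\beta$, where $\beta>0$ and $a\ge\sqrt d/2$. Then
$$k^2\ge a^2\Big(1-\big(18k^2e^{-\Lambda}/\beta\big)^{2/d}\Big).$$

*Proof.* By post-processing, $W$ satisfies the $(\varepsilon_N,\delta_N)$ bound for shifts of length $w=1/(\sigma\sqrt N)=\varepsilon_N/\kappa\le1/\kappa$. Lemma 4.2, with $\kappa$ in place of $k$ and $\lambda^2=1/\kappa$, gives
$$\mathbb E\big[\langle v,s(W)\rangle-\kappa-\tfrac12\big]_+\le\delta_N/w=\kappa e^{-\Lambda}$$
for every unit vector $v$. Averaging over $v$ yields $\mathbb E\,\Psi(\|s(W)\|)\le\kappa e^{-\Lambda}$, where $\Psi(z)=\mathbb E[z\omega_1-\kappa-\frac12]_+$. On $[0,\infty)$ the function $\Psi$ is convex and nondecreasing, with $\Psi(0)=0$.

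The density of $W$ has an integrable gradient, so integration by parts gives
$$a\beta\le\mathbb E\operatorname{div}u(W)=-\mathbb E\langle u(W),s(W)\rangle\le\mathbb E\big[\|u(W)\|\,\|s(W)\|\big].$$
Weight the distribution of $\|s(W)\|$ by $\|u(W)\|/\beta$ and put any missing mass at zero. The resulting probability distribution has mean at least $a$. By Jensen's inequality,
$$\beta\,\Psi(a)\le\mathbb E\big[\|u(W)\|\,\Psi(\|s(W)\|)\big]\le\kappa e^{-\Lambda}.$$
If $a\le k$, the claim is trivial. Otherwise Lemma A.1(b) gives
$$\Psi(a)\ge\tfrac12\,\mathbb P(\omega_1\ge k/a)\ge\frac{(1-k^2/a^2)^{d/2}}{18k},$$
and the claim follows by rearranging. ∎

**Theorem 4.8.** For every $\zeta\in(0,1)$ there is $K_0$, depending only on $\zeta$, with the following property. If $K\ge K_0$, then all amplifying noises satisfying Assumption 3.2 have cost $\kappa^2\ge(1-\zeta)K$.

*Proof.* Suppose not, and take a sequence of counterexamples with $K\to\infty$. All asymptotic notation refers to this sequence. We may centre the noises. Since $\sigma$ is only an upper bound, we may increase it until $\kappa^2=(1-\zeta)K$. With $k=\kappa+1$, we will show that $k^2\ge(1-o(1))K$, which is a contradiction.

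The only property of $L$ that we use is that $[N_0,M]$ contains at least $e^L/2$ numbers of the form $N_j=2^jN_0$. This remains true if we replace $L$ by $\min(L,\Lambda)$, which leaves $K$ unchanged by (1). So assume $L\le\Lambda$. After passing to a subsequence, either $L/d\to0$ or $L/d$ is bounded away from zero.

**Case 1: $L/d\to0$.** Then $\rho(L)^2=(1+o(1))d$, and so $d\to\infty$. Apply Lemma 4.7 with all $M$ clients, $x_0=0$, $\beta=1$ and $u(x)=x/\sqrt{1+\|x\|^2}$. By Jensen's inequality,
$$\mathbb E\operatorname{div}u(W)\ge\mathbb E\frac{d-1}{\sqrt{1+\|W\|^2}}\ge\frac{d-1}{\sqrt{1+d+d/\kappa}}=(1-o(1))\sqrt d .$$
Eventually $k^2\le K\le2\Lambda$, so $\log(18k^2)/\Lambda\to0$. Using the concavity of $1-e^{-x}$ and then Lemma 4.1(c),
$$k^2\ge(1-o(1))\,d\,(1-e^{-2\Lambda/d})=(1-o(1))K(0,\Lambda)\ge(1-o(1))K .$$

**Case 2: $L/d$ is bounded away from zero.** Let $m=d+L$. Since $2L\le K\le3m$, the quantities $L$, $K$ and $m$ have the same order. Write $X_i=\xi_i/\sigma$.

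*Step 1: a set of clients with few large jumps.* For every $z>0$, the $N_j$ below $z$ sum to at most $2z$. Therefore
$$\sum_j\frac{N_j}M\sum_{i=1}^M\mathbb P\big(\|X_i\|>m^{-5}\sqrt{N_j}\big)\le\frac{2m^{10}}M\sum_{i=1}^M\mathbb E\|X_i\|^2\le2dm^{10}.$$
Choose $N=N_j$ whose term is at most $4dm^{10}e^{-L}$. For a set $I$ of size $N$, let
$$A_I=\frac1N\sum_{i\in I}\mathbb E\|X_i\|^2,\qquad B_I=\sum_{i\in I}\mathbb P\big(\|X_i\|>m^{-5}\sqrt N\big).$$
For a uniformly random $I$, the mean of $A_I+e^LB_I/(4m^{11})$ is at most $d(1+1/m)$. We can thus fix $I$ with
$$A_I\le d(1+1/m),\qquad B_I\le8m^{12}e^{-L}=o(1).$$

*Step 2: comparison with a Gaussian.* Let $E$ be the event that $\|X_i\|\le m^{-5}\sqrt N$ for all $i\in I$. It has probability at least $1-B_I$. Define $W$ as in Lemma 4.7, with $x_0$ the conditional mean of $N^{-1/2}\sum_{i\in I}X_i$ given $E$.

Given $E$, the vector $W$ is $G/\sqrt\kappa$ plus a sum of independent centred vectors of norm at most $2m^{-5}$. Their second moments sum to at most $A_I/(1-B_I)$. The conditional covariance $\Sigma$ of $W$ is therefore positive definite with $\operatorname{tr}\Sigma\le(1+o(1))d$.

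Let $Z\sim\mathcal N(0,\Sigma)$. We apply Lemma A.2 given $E$, with $b=\sqrt{m\kappa}\le m$, $\tau=2m^{-5}$ and $\nu\le2m$. Uniformly over Borel functions $f:\mathbb R^d\to[0,1]$, we obtain
$$\mathbb Ef(W)=(1+o(1))\,\mathbb Ef(Z)+O(m^{12}e^{-L}).\tag{6}$$

*Step 3: a vector field that selects one radius.* Let $L'=L-m^{4/5}$ and $\Lambda'=\Lambda-m^{4/5}$, which are eventually positive. By Lemma 4.1(a) and (c), $K(L',\Lambda')\ge(1-o(1))K$. Let $r\in[\sqrt d,\rho(L')]$ attain $K(L',\Lambda')$, and put
$$r_1=r+m^{1/4},\qquad n=r^2-d,\qquad C=r_1\sqrt{2d}=O(m).$$
With $y=\|\Sigma^{-1/2}x\|$, define
$$u(x)=\frac{x\,\psi(y)}C,\qquad\psi(y)=\begin{cases}(y/r_1)^n,&y\le r_1,\\ r_1/y,&y>r_1.\end{cases}$$
This field is Lipschitz. It has norm at most one, since $\|x\|\le\sqrt{2d}\,y$ and $y\psi(y)\le r_1$. Because $y$ is homogeneous of degree one in $x$, almost everywhere
$$C\operatorname{div}u=d\,\psi(y)+y\,\psi'(y)\ge r^2\,\psi(y)\,\mathbf 1\{y<r_1\}.\tag{7}$$

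Write $Z=y\,\Sigma^{1/2}\omega$, where $y$ is distributed as $\|G\|$ and is independent of $\omega$. Let $\mu=\mathbb E(y/r_1)^n$. After weighting by $(y/r_1)^n/\mu$, the variable $y^2$ is chi-squared with $d+n=r^2$ degrees of freedom. It then has mean $r^2$ and variance $2r^2$. Chebyshev's inequality gives
$$\mathbb E\big[\psi(y)\mathbf 1\{y<r_1\}\big]\ge\big(1-\tfrac1{2\sqrt m}\big)\mu .\tag{8}$$
Since $\psi(y)\le(y/r_1)^n$ everywhere, and $\mathbb E\|\Sigma^{1/2}\omega\|\le\sqrt{\operatorname{tr}\Sigma/d}$, we also have
$$\mathbb E\|u(Z)\|\le(1+o(1))\,r\mu/C .\tag{9}$$
Finally, Lemma A.1(a) and $r\le\sqrt{3m}$ give
$$\mu\ge(r/r_1)^n\,\mathbb P(y\ge r)\ge e^{-rm^{1/4}}\,\mathbb P(y\ge r)\ge e^{-h(r)-O(m^{3/4})}.\tag{10}$$

*Step 4: conclusion.* As $h(r)\le L-m^{4/5}$, the bound (10) shows that the additive error in (6) is $o(\mu/C)$. Hence (8) and (9) also hold for $W$, up to factors $1+o(1)$. By (7), Lemma 4.7 applies with
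$$\beta=(1+o(1))\,r\mu/C,\qquad a=(1-o(1))\,r.$$
By (10), eventually $18k^2/\beta\le e^{h(r)+m^{4/5}}$. Therefore
$$k^2\ge a^2\big(1-e^{-2(\Lambda'-h(r))/d}\big)=(1-o(1))F(r,\Lambda')\ge(1-o(1))K.\qquad∎$$

Theorems 4.6 and 4.8 show that the optimal cost is $(1+o(1))K$ as $K\to\infty$, uniformly in all the parameters.

### 4.4 Multiple Local Steps

Now let each client start from $\theta_{i,0}=0$ and take $S$ full-batch steps
$$\theta_{i,l}=\theta_{i,l-1}-\gamma\big(\nabla f_i(\theta_{i,l-1})+\xi_{i,l}\big),\qquad l=1,\dots,S.$$
Here $f_i$ is the sum of the client's per-sample losses, and the $\xi_{i,l}$ are independent copies of a noise $\xi$ with $\mathbb E\|\xi-\mathbb E\xi\|^2=d\sigma^2$. The aggregator releases $\sum_i\theta_{i,S}$.

We call the data *admissible* if the per-sample losses are convex, differentiable and 1-Lipschitz, and each $\nabla f_i$ is $(2/\gamma)$-Lipschitz. Clipping is then inactive. We call $\xi$ *amplifying for $S$ steps* if, for every $N_0\le N\le M$, the release from $N$ clients is $(\varepsilon_N,\delta_N)$-DP on admissible data.

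**Theorem 4.9.** If $K\to\infty$ and $S/N_0\to0$, then the infimum of $\sigma^2$ over noises that are amplifying for $S$ steps is
$$(1+o(1))\,\frac{S^2K}{N_0\,\varepsilon^2}.$$

*Proof.* For the upper bound we use a standard stability argument (Hardt et al., 2016; Wu et al., 2017). Run two neighbouring data sets with the same noise. Convexity and smoothness make $\theta\mapsto\theta-\gamma\nabla f_i(\theta)$ nonexpansive, and one sample changes this map by at most $\gamma$.

Given all the noise before step $S$, the two releases are therefore translates of $-\gamma\sum_i\xi_{i,S}$ by vectors at most $\gamma S$ apart. Averaging over the earlier noise preserves DP. So it suffices that copies of $\xi/S$ are amplifying, and Theorem 4.6 applies.

For the lower bound, fix $\|v\|\le1$. Let client 1 hold either no samples, or one sample with loss $\langle v,\theta\rangle$. Give every other client $n$ samples with the Huber loss whose gradient is the projection of $\theta/(\gamma n)$ onto the unit ball. These data are admissible.

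For $i>1$ we have $\theta-\gamma\nabla f_i(\theta)=0$ whenever $\|\theta\|\le\gamma n$. Hence $\theta_{i,S}=-\gamma\xi_{i,S}$ with probability tending to one as $n\to\infty$. After division by $-\gamma$, the two releases converge in total variation to $Z$ and $Z+Sv$, where $Z$ is a sum of $N+S-1$ copies of $\xi$. Thus $Z/S$ is $(\varepsilon_N,\delta_N)$-private.

Since $N_0/N\le(N_0+S-1)/(N+S-1)$, copies of $\xi/S$ are amplifying with $N_0$ and $M$ replaced by $N_0+S-1$ and $M+S-1$. This changes $N_0$ by a factor $1+o(1)$ and $L$ by $o(1)$. By Lemma 4.1, it changes $K$ by a factor $1+o(1)$. The claim follows from Theorem 4.8. ∎

For Gaussian noise, the per-step accounting of Heikkilä (2025, Theorem 4.6) would allow a variance of $(1+o(1))\,2S\Lambda/(N_0\varepsilon^2)$. When $d\ge2\Lambda$ we have $K\ge\Lambda$, so in the regime of Theorem 4.9 no noise distribution achieves that variance for $S\ge3$. The gap in that accounting is the treatment of the local iterates as auxiliary inputs. Adaptive composition allows auxiliary inputs computed from the released sums, whereas a local iterate depends on the client's own unreleased noise.

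## 5 Numerical Examples

**The transition to Gaussian optimality.** Let $d=2\Lambda\to\infty$, and let $z=q/d\in[1,2]$. Below the threshold (1) we have $L/\Lambda=z-1-\log z$ and $K/(2\Lambda)=z-e^{z-2}$. Table 1 evaluates these limits.

*Table 1: Optimal variance relative to Gaussian noise when $d=2\Lambda\to\infty$.*

| $L/\Lambda$ | $0$ | $0.027$ | $0.095$ | $\ge0.307$ |
|---|---|---|---|---|
| $K/(2\Lambda)$ | $0.63$ | $0.78$ | $0.89$ | $1$ |

**A finite example with pure DP.** Take $d=10^6$, $R=10^9$, $\eta=1/2000$ and $r=1006$ in Lemma 4.5. Then $h(r)>35.9$ and $1/g(\log(t/\eta))<367$ for $1\le t\le R$, so $\|s\|<1006.01$. By Lemma 4.2, the noise is amplifying with $\delta=0$ at cost $1.013\,d$. This is at most $1.3\%$ more than the cost $d+1$ of the $\ell_2$ mechanism calibrated to one known number of clients.

## 6 Discussion

We have determined how much the choice of noise can improve the square-root scaling given by SecAgg. The central limit theorem does eventually make Gaussian noise optimal for $\delta>0$. However, the range of client counts at the threshold is doubly exponential in $\Lambda-\frac d2\log(1+2\Lambda/d)$. When $L=o(d)$, not knowing the number of honest clients is asymptotically free, and the optimal cost is $(1+o(1))\,d\,(1-(\delta/\varepsilon)^{2/d})$. When $d\gg\Lambda$, as for large models with the usual choices of $\delta$, no independent additive noise improves on the Gaussian at leading order.

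The matching bounds are asymptotic, and we have not estimated $K_0$. The lower bound assumes data-independent noise and requires $\delta$ to improve together with $\varepsilon$. It does not cover noise that is correlated between clients. The results concern one communication round without subsampling, and we leave the optimal noise under composition over many rounds open.

## A Appendix

### A.1 Standard Estimates

**Lemma A.1.**

(a) For $r\ge\sqrt d$,
$$\frac{e^{-h(r)-r-1/2}}{3(r+1)}\le\mathbb P(\|G\|\ge r)\le e^{-h(r)}.$$

(b) For $0<z<1$,
$$\frac{(1-z^2)^{(d-1)/2}}{3(1+z\sqrt d)}\le\mathbb P(\omega_1\ge z)\le(1-z^2)^{(d-1)/2}.$$

*Proof.* The upper bound in (a) is the Chernoff bound for $\|G\|^2$. By Stirling's inequality, the density of $\|G\|$ at $y$ is at least
$$\sqrt{d/\pi}\;e^{-1/6}\,e^{-h(y)}/y\ge e^{-h(y)}/(3y).$$
Integrate this over $[r,r+1]$, where $h(y)\le h(r)+r+\frac12$.

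For (b), take $\omega=G/\|G\|$. Then $\omega_1\ge z$ means $G_1\ge b\|G'\|$, where $G'=(G_2,\dots,G_d)$ and $b=z/\sqrt{1-z^2}$. For $x\ge0$,
$$\frac{e^{-x^2/2}}{3(1+x)}\le\mathbb P(G_1\ge x)\le e^{-x^2/2}.$$
The upper bound follows from $\mathbb Ee^{-b^2\|G'\|^2/2}=(1-z^2)^{(d-1)/2}$. After weighting by $e^{-b^2\|G'\|^2/2}$ and normalising, $G'$ has covariance $(1-z^2)I_{d-1}$. The mean of $b\|G'\|$ is then at most $z\sqrt d$, and Jensen's inequality gives the lower bound. ∎

### A.2 Gaussian Comparison with Relative Error

**Lemma A.2.** Let $m\ge1$, $\lambda>0$ and $b=\sqrt m/\lambda$. Let $U_1,\dots,U_N$ be independent centred vectors, independent of $G$, with $\|U_i\|\le\tau\le1/b$, and let $\nu=\sum_i\mathbb E\|U_i\|^2$. Let $W=\sum_iU_i+\lambda G$, and let $Z$ be a centred Gaussian with the same covariance. There is an absolute constant $c$ such that every Borel function $f:\mathbb R^d\to[0,1]$ satisfies
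$$\left|\log\frac{\mathbb Ef(W)+e^{-m}}{\mathbb Ef(Z)+e^{-m}}\right|\le c\,b^3\tau\nu .$$

*Proof.* The value of $c$ may change between lines. Let $\Phi(x)=\mathbb Ef(x+\lambda G)+e^{-m}$. Its $j$th derivative along a unit vector $v$ is
$$\partial_v^j\Phi(x)=\lambda^{-j}\,\mathbb E\big[f(x+\lambda G)\,\mathrm{He}_j(\langle v,G\rangle)\big],$$
where $\mathrm{He}_j$ is the Hermite polynomial. Let $1\le j\le3$. On the event $|\langle v,G\rangle|\le2\sqrt m$, the polynomial is at most $cm^{j/2}$ in absolute value. By Cauchy–Schwarz, the complementary event contributes at most $ce^{-m}$ to the expectation.

Hence $|\partial_v^j\Phi|\le cb^j\Phi$. In particular, $\log\Phi$ is $cb$-Lipschitz, and the second-order Taylor expansion of $\Phi(x+z)$ around $x$ has error at most $cb^3\|z\|^3e^{cb\|z\|}\Phi(x)$.

Replace the $U_i$ one at a time by independent centred Gaussians $U_i'$ with the same covariances. Let $\nu_i=\mathbb E\|U_i\|^2\le\tau^2$, which we may assume is positive. Jensen's inequality over the eigenvalues of the covariance gives $\mathbb E\exp(\|U_i'\|^2/(4\nu_i))\le\sqrt2$. Thus $\mathbb E\|U\|^3e^{cb\|U\|}\le c\tau\nu_i$ for both $U=U_i$ and $U=U_i'$.

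Let $Q$ be the sum of the other terms at the $i$th replacement. The Taylor terms up to second order agree in expectation, so
$$|\mathbb E\Phi(Q+U_i)-\mathbb E\Phi(Q+U_i')|\le cb^3\tau\nu_i\,\mathbb E\Phi(Q).$$
Both expectations on the left are at least $e^{-c}\,\mathbb E\Phi(Q)$, by the Lipschitz bound and Jensen's inequality. Their logarithms therefore differ by at most $cb^3\tau\nu_i$. Summing over $i$ proves the claim. ∎

### A.3 From Continuous Noise to Practical SecAgg Protocols

SecAgg protocols need inputs on a grid $b\mathbb Z^d$. The final modular reduction is post-processing. Theorems 4.6 and 4.8 carry over to the unreduced sum on a fine grid as follows.

**Lower bound.** Suppose that the noises take values in $b\mathbb Z^d$, as Skellam noise does, and are amplifying for grid shifts of norm at most one. Add an independent uniform vector on $[0,b)^d$ to each. This increases $\sigma^2$ by $b^2/12$.

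For one such uniform vector $U$ and a real shift $v$, write $U+v=U'+v'$ with $U'\in[0,b)^d$ and $v'\in b\mathbb Z^d$. Then $U'$ is uniform, $v'$ is determined by $U'$, and $\|v'\|\le\|v\|+b\sqrt d$. Conditioning on $U'$ shows that the new noises are amplifying for all real shifts of norm at most $1-b\sqrt d$. For $b\sqrt d<1$ and $K\ge K_0$, Theorem 4.8 gives
$$N_0\varepsilon^2(\sigma^2+b^2/12)\ge(1-\zeta)(1-b\sqrt d)^2K .$$

**Upper bound.** We use the standard convolution argument for discrete Gaussians (Peikert, 2010; Kairouz et al., 2021). Suppose that the query lies on the grid and has sensitivity one. Fix $\sigma_0\ge b$. Client $i$ draws its random variance $\sigma_i^2$ as in Definition 4.4, and adds discrete Gaussian noise on the grid with parameter $\sigma_i^2+\sigma_0^2$. A centred discrete Gaussian has variance at most its parameter (Canonne et al., 2020), so the overall variance is at most $\sigma^2+\sigma_0^2$.

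Let $\varphi_a$ be the density of $\mathcal N(0,a^2)$. For $a^2\ge\sigma_0^2/2$ and any $z$, Poisson summation gives
$$\Big|\log\sum_{x\in b\mathbb Z}b\,\varphi_a(x-z)\Big|\le3e^{-\pi^2\sigma_0^2/b^2}.$$
We compare the discrete release with the following post-processing of the continuous release: round each coordinate $z$ to $x\in b\mathbb Z$ with probability proportional to $\varphi_{\sqrt N\sigma_0}(x-z)$.

Given the $\sigma_i$, apply the displayed estimate $2N$ times in each coordinate. It covers the $N$ normalising constants, the rounding step and, after completing the square, the $N-1$ convolutions. The two probability mass functions agree within a factor $e^\alpha$, where $\alpha=6Md\,e^{-\pi^2\sigma_0^2/b^2}$, and averaging over the $\sigma_i$ preserves this. The discrete release is therefore $(\varepsilon_N+2\alpha,\ e^\alpha\delta_N)$-DP.
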